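\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title[Induction Transforms]{Induction Transforms and the Computation of Fourier Transforms on $B_n$, $D_n$ and $GL_n(\F_q)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maslen, Rockmore and Wolff bounded the arithmetic complexity of the Fourier transform on the Weyl groups $B_n$ and $D_n$, on $GL_n(\F_q)$, and on the homogeneous spaces arising from the standard subgroup chains of these groups. We give a short proof of their bounds. The transform is computed column by column, and Schur's lemma reduces each level of the chain to the level below. This recursion replaces the quivers, configuration spaces and morphism counts of the original argument, and it gives smaller bounds. For any representations adapted to the standard chains, and with constants precomputed, the numbers of additions and of multiplications are each at most $n^2|B_n|$, $\frac74n(n-1)|D_n|$ and $4n^3q^n|GL_n(\F_q)|$, respectively. In the last case the earlier bound was of order $4^nq^n|GL_n(\F_q)|$.
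\end{abstract}

\maketitle

\section{Introduction}

The fast Fourier transform of Cooley and Tukey \cite{CT} evaluates a discrete Fourier transform of highly composite length $N$ in $O(N\log N)$ operations. It does so by assembling the transform on a cyclic group from transforms on a subgroup. The same problem can be posed for any finite group $G$: given $f:G\to\C$, compute the matrices $\sum_g f(g)\rho(g)$ as $\rho$ runs through a complete set $R$ of inequivalent irreducible matrix representations. We write $T_G(R)$ for the complexity of this task and $C(G)$ for its minimum over $R$. The notation for a homogeneous space is similar; see Section \ref{background}.

Recursion along a chain of subgroups was developed for nonabelian groups by Beth \cite{Beth}, Clausen \cite{Clausen}, and Diaconis and Rockmore \cite{DR}. Maslen and Rockmore \cite{MR97} refined it into the method of separation of variables, and Maslen \cite{Maslen} proved that $C(S_n)\le\frac34n(n-1)\,n!$. Maslen, Rockmore and Wolff \cite{MRW} then built a calculus in which operation counts are numbers of morphisms from quivers into a Bratteli diagram. Their main results are bounds for $B_n$, $D_n$, $GL_n(\F_q)$ and associated homogeneous spaces. Other methods, which leave the choice of bases free, apply to wreath products \cite{Rockmore} and to $SL_2(\F_q)$ \cite{Cheng}. Fast matrix multiplication gives $O(|G|^{\omega/2+\epsilon})$ operations for every group \cite{HU,Umans}, which is better than the bounds below for $GL_n(\F_q)$ when $n$ is small and $q$ is large.

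In this paper we prove Theorems 1.1--1.4 of \cite{MRW} directly. In each statement below the last bound is theirs. Throughout, $1\le k\le n$ and $q$ is any prime power.

\begin{theorem}\label{thmB}
$C(B_n)\le n^2|B_n|\le n(2n-1)|B_n|$.
\end{theorem}

\begin{theorem}\label{thmD}
$C(D_n)\le \frac74n(n-1)|D_n|\le\frac{n(13n-11)}{2}|D_n|$.
\end{theorem}

\begin{theorem}\label{thmGL}
$\displaystyle C(GL_n(\F_q))\le\min\Big\{4n^3q^n,\ \frac{4^nq^{n+1}-q}{4q-1}\Big\}\,|GL_n(\F_q)|$.
\end{theorem}

\begin{theorem}\label{thmHom}
$\displaystyle C(B_n/B_{n-k})\le k(2n-k)\frac{|B_n|}{|B_{n-k}|}\le k(4n-2k-1)\frac{|B_n|}{|B_{n-k}|}$.
\end{theorem}

As in \cite{MRW}, the bounds hold for every $R$ adapted to the standard subgroup chain. We also obtain the bounds of \cite{MRW} for $D_n/D_{n-k}$ and $GL_n(\F_q)/GL_{n-k}(\F_q)$. We neither use nor reprove the general quiver formalism of that paper. Beyond elementary representation theory, we quote only the classical branching rules and the fact that $GL_m(\F_q)$ has at most $q^m$ conjugacy classes.

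The proof looks at only three consecutive groups $K\le H\le G$ of the chain. If $x\in G$ commutes with $K$, then by Schur's lemma the part of the transform coming from $HxH$ can be obtained from the algorithm already built for $K\le H$. It is therefore never necessary to factor a coset representative completely, or to follow the partial products.

This recursion has clear precedents. For $S_n$ it is essentially Maslen's algorithm \cite{Maslen}, and double cosets were used to compute Fourier transforms in \cite{MR00}. For quantum circuits, related recursions were given by Kawano and Sekigawa \cite{KS} for $S_n$, and in general by the Mackey algorithm of Bruinsma, Posta, Stokvis, Grinko and Ozols \cite{BPSGO}, whose term \emph{induction transform} we adopt. Our contribution is to turn the idea into an operation count that gives all four theorems. For $GL_n(\F_q)$ we add two ingredients. One is a covering of the cosets that avoids the characteristic-dependent factorizations of \cite{MRW}. The other is a multiplicity estimate that replaces their factor $4^n$ by a polynomial.

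Section \ref{background} fixes notation, and Section \ref{approach} proves the two lemmas that make up the algorithm. Section \ref{applications} applies them to the three families. The estimates drawn from the branching rules are proved in Appendices \ref{appW} and \ref{appGL}.

\section{Background}\label{background}

\subsection{Fourier transforms and their complexity}
All groups are finite and all representations are complex; see \cite{Serre} for the basic theory. We write $d_\rho$ for the dimension of $\rho$.

\begin{definition}
Let $L\le G$ and $f:G/L\to\C$. The \textbf{Fourier transform} of $f$ on a set $R$ of matrix representations of $G$ is the family of matrices
\[
\hat f(\rho)=\frac1{|L|}\sum_{g\in G}f(gL)\rho(g),\qquad \rho\in R.
\]
The case $L=\{1\}$ is the Fourier transform on $G$.
\end{definition}

We use the model of \cite{MRW}: straight-line programs with precomputed constants. A computation has \textbf{cost} at most $N$ if it uses at most $N$ additions or subtractions and at most $N$ multiplications. Copying is free. Thus \emph{adding a linear form in $N$ known values to a known value costs at most $N$}.

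Let $T_{G/L}(R)$ be the least cost of computing the transform of an arbitrary $f$. Let $C(G/L)$ be its minimum over complete sets $R$ of inequivalent irreducible matrix representations. For $L=\{1\}$ these are $T_G(R)$ and $C(G)$.

\subsection{Adapted representations and Bratteli diagrams}
Fix a chain $\{1\}=G_0\le G_1\le\dots\le G_n$. For each $j$ let $R_j$ be a complete set of inequivalent irreducible matrix representations of $G_j$. We call $R=R_n$ \textbf{adapted} to the chain if the $R_j$ can be chosen so that each $\rho\in R_j$, restricted to $G_{j-1}$, is block diagonal with blocks in $R_{j-1}$. Adapted sets exist, by choosing bases inductively. From now on we fix an arbitrary one.

For each diagonal block of $\rho\in R_j$ equal to $\tau\in R_{j-1}$, let $\iota$ be the $d_\rho\times d_\tau$ matrix of zeros and ones that inserts a vector into the coordinates of that block. We call $\iota:\tau\to\rho$ an \textbf{arrow}. The arrows are the edges of the Bratteli diagram of the chain. The transpose $\iota^\T$ extracts the coordinates of the block, and neither $\iota$ nor $\iota^\T$ costs anything to apply. We have
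\begin{equation}\label{arrow}
\rho(h)\iota=\iota\,\tau(h),\qquad \iota^\T\rho(h)=\tau(h)\,\iota^\T\qquad(h\in G_{j-1}).
\end{equation}
By Frobenius reciprocity, the sum over all arrows leaving a fixed $\tau$ satisfies
\begin{equation}\label{frob}
\sum_{\iota:\tau\to\rho}d_\rho=[G_j:G_{j-1}]\,d_\tau.
\end{equation}

For $\sigma,\tau\in R_{n-1}$, let $c(\sigma,\tau)$ be the number of pairs of arrows $\alpha:\kappa\to\sigma$, $\beta:\kappa\to\tau$ with a common source $\kappa\in R_{n-2}$. Suppose $x\in G_n$ commutes with $G_{n-2}$, and let $\iota:\tau\to\rho$ and $\jmath:\sigma\to\rho$ be arrows. By \eqref{arrow}, the matrix $\jmath^\T\rho(x)\iota$ intertwines the restrictions of $\tau$ and $\sigma$ to $G_{n-2}$. Schur's lemma, applied to each of its blocks, gives constants $\gamma_{\alpha\beta}$ such that
\begin{equation}\label{schur}
\jmath^\T\rho(x)\iota=\sum_{(\alpha,\beta)}\gamma_{\alpha\beta}\,\alpha\beta^\T,
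\end{equation}
where the sum is over those $c(\sigma,\tau)$ pairs.

\section{The Induction Approach}\label{approach}

\begin{definition}
Let $Y_j$ be a set of representatives for $G_j/G_{j-1}$, and let $\tau\in R_{j-1}$. The \textbf{induction transform} $I_\tau$ takes a vector $v_y\in\C^{d_\tau}$ for each $y\in Y_j$, and returns the vector
\[
\sum_{y\in Y_j}\rho(y)\,\iota\,v_y
\]
for each arrow $\iota:\tau\to\rho$. By \eqref{frob} it has $[G_j:G_{j-1}]d_\tau$ output coordinates. Level $j$ has \textbf{rate} $m_j$ if $Y_j$ can be chosen so that every $I_\tau$, $\tau\in R_{j-1}$, costs at most $m_j[G_j:G_{j-1}]d_\tau$.
\end{definition}

The first lemma is the usual subgroup reduction \cite{Beth,Clausen,DR}, carried out one column at a time. In this form it covers groups and homogeneous spaces together.

\begin{lemma}\label{sumrates}
Let $0\le\ell\le n$. If level $j$ has rate $m_j$ for $\ell<j\le n$, then
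\[
T_{G_n/G_\ell}(R)\le(m_{\ell+1}+\dots+m_n)\,[G_n:G_\ell].
\]
\end{lemma}

\begin{proof}
Put $L=G_\ell$ and use induction on $n$. If $n=\ell$, the transform is $f(L)$ at the trivial representation and zero elsewhere, so it costs nothing.

Let $n>\ell$. For $y\in Y_n$ define $f_y$ on $G_{n-1}/L$ by $f_y(hL)=f(yhL)$. By induction, all the $\hat f_y$ together cost at most $(m_{\ell+1}+\dots+m_{n-1})[G_n:L]$. For each arrow $\iota:\tau\to\rho$, equation \eqref{arrow} gives
\[
\hat f(\rho)\,\iota=\sum_{y\in Y_n}\rho(y)\,\iota\,\hat f_y(\tau).
\]
So all columns of all $\hat f(\rho)$ are obtained by applying each $I_\tau$ once for each column index of $\tau$.

The matrix $\hat f_y(\tau)$ is unchanged by right multiplication by $|L|^{-1}\sum_{h\in L}\tau(h)$. As $R$ is adapted, this projection is diagonal. Its rank $z_\tau$ is the multiplicity of the trivial representation of $L$ in $\tau$. Hence only $z_\tau$ column indices need to be processed. Frobenius reciprocity gives $\sum_\tau z_\tau d_\tau=[G_{n-1}:L]$, so the additional cost is at most $m_n[G_n:L]$.
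\end{proof}

The second lemma passes from one level to the next.

\begin{lemma}\label{key}
Let $n\ge2$, and suppose level $n-1$ has rate $m_{n-1}$ with representatives $Y_{n-1}$. Let $x\in G_n$ commute with $G_{n-2}$, let $\tau\in R_{n-1}$, and let vectors $v_y\in\C^{d_\tau}$, $y\in Y_{n-1}$, be given. After one computation of cost at most $m_{n-1}[G_{n-1}:G_{n-2}]d_\tau$, the following holds for all arrows $\iota:\tau\to\rho$ and $\jmath:\sigma\to\rho$. Each coordinate of
\[
\jmath^\T\sum_{y\in Y_{n-1}}\rho(yx)\,\iota\,v_y
\]
is a linear form in at most $c(\sigma,\tau)$ known values.
\end{lemma}

\begin{proof}
For each arrow $\beta:\kappa\to\tau$, apply $I_\kappa$ to the vectors $\beta^\T v_y$. This produces
\[
p_{\alpha\beta}=\sum_{y\in Y_{n-1}}\sigma(y)\,\alpha\,\beta^\T v_y
\]
for every arrow $\alpha:\kappa\to\sigma$. The dimensions $d_\kappa$ add up to $d_\tau$ as $\beta$ varies, so the cost is as stated. By \eqref{arrow} and \eqref{schur},
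\[
\jmath^\T\sum_y\rho(yx)\iota v_y=\sum_y\sigma(y)\big(\jmath^\T\rho(x)\iota\big)v_y=\sum_{(\alpha,\beta)}\gamma_{\alpha\beta}\,p_{\alpha\beta}.\qedhere
\]
\end{proof}

The saving comes from the fact that the vectors $p_{\alpha\beta}$ do not depend on $\rho$.

\section{The Complexity of Fourier Transforms on Finite Groups}\label{applications}

For each family we build $Y_n$ from $Y_{n-1}$, apply Lemma \ref{key}, and solve the resulting recurrence for the rate.

\subsection{The Weyl Groups $B_n$ and $D_n$}
The group $B_n$ consists of the signed permutations of the basis vectors $e_1,\dots,e_n$, and $D_n$ of those with an even number of sign changes. In the standard chain of either group, $G_j$ is the subgroup fixing $e_{j+1},\dots,e_n$.

\begin{theorem}[cf.\ Theorems \ref{thmB} and \ref{thmD}]\label{weyl}
For $n\ge1$ and any $R$ adapted to the standard chain, level $n$ has rate $2n-1$ in type $B$ and rate $\frac72(n-1)$ in type $D$. Consequently
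\[
T_{B_n}(R)\le n^2|B_n|,\qquad T_{D_n}(R)\le\tfrac74n(n-1)|D_n|.
\]
\end{theorem}

\begin{proof}
The transform on $B_1$ takes two additions. The group $D_1$ is trivial. The transform on the Klein four-group $D_2$ takes at most twelve additions. The stated rates hold in these cases, so assume $n\ge2$ in type $B$ and $n\ge3$ in type $D$.

A coset $gG_{n-1}$ is determined by $ge_n\in\{\pm e_1,\dots,\pm e_n\}$, and $G_{n-1}$ is transitive on $\{\pm e_1,\dots,\pm e_{n-1}\}$. Let $s$ exchange $e_{n-1}$ and $e_n$, and let $t$ negate both. These elements lie in $G_n$ and commute with $G_{n-2}$, and we may take
\[
Y_n=\{1,t\}\cup Y_{n-1}s.
\]
For arrows $\iota:\tau\to\rho$ and $\jmath:\sigma\to\rho$, the corresponding block of the output of $I_\tau$ is
\[
\jmath^\T\iota\,v_1+\jmath^\T\rho(t)\iota\,v_t+\jmath^\T\sum_{y\in Y_{n-1}}\rho(ys)\,\iota\,v_{ys}.
\]
The first term is known. Restriction from $G_{n-1}$ to $G_{n-2}$ is multiplicity-free (see Appendix \ref{appW}), so in \eqref{schur} each $\alpha$ is paired with at most one $\beta$. Each coordinate of the second term is therefore a multiple of a single coordinate of $v_t$. Lemma \ref{key} applies to the third term. Hence $I_\tau$ costs at most
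\[
2(n-1)m_{n-1}d_\tau+E(\tau),\qquad\text{where}\quad E(\tau)=\sum_{\iota:\tau\to\rho}\ \sum_{\jmath:\sigma\to\rho}\big(c(\sigma,\tau)+1\big)d_\sigma.
\]
Lemma \ref{weylcount} shows that $E(\tau)\le(8n-6)d_\tau$ in type $B$ and $E(\tau)\le14(n-1)d_\tau$ in type $D$. Since $[G_n:G_{n-1}]=2n$, the rates follow by induction from
\begin{align*}
2(n-1)(2n-3)+8n-6&=2n(2n-1),\\
2(n-1)\cdot\tfrac72(n-2)+14(n-1)&=2n\cdot\tfrac72(n-1).
\end{align*}
Lemma \ref{sumrates} with $\ell=0$ gives the bounds on $T_{G_n}(R)$.
\end{proof}

\subsection{The General Linear Group}
Let $G_n=GL_n(\F_q)$. In the standard chain, $G_j$ acts on the first $j$ coordinates. (The chain in \cite{MRW} is obtained by reversing the order of the coordinates.)

\begin{theorem}[cf.\ Theorem \ref{thmGL}]\label{gl}
For $n\ge1$, any prime power $q$, and any $R$ adapted to the standard chain, level $n$ has rate $\min\{2n^3,4^{n-1}\}\,q^n$. Consequently
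\[
T_{G_n}(R)\le\min\Big\{4n^3q^n,\ \frac{4^nq^{n+1}-q}{4q-1}\Big\}\,|G_n|.
\]
\end{theorem}

\begin{proof}
Direct evaluation on the cyclic group $G_1$ gives the rate $m_1=q-1$. Let $n\ge2$.

\emph{Covering the cosets.} As in \cite{MRW}, consider the pairs $(v,\phi)$ of a column vector and a row vector with $\phi v=1$. The group $G_n$ acts transitively on them by $g(v,\phi)=(gv,\phi g^{-1})$, and the stabilizer of $(e_n,e_n^\T)$ is $G_{n-1}$. So the pairs correspond to the cosets, and $[G_n:G_{n-1}]=q^{n-1}(q^n-1)$. In particular,
\begin{equation}\label{index}
q^2\,[G_{n-1}:G_{n-2}]\le[G_n:G_{n-1}].
\end{equation}

Let $A\cong GL_2(\F_q)$ act on the last two coordinates; it commutes with $G_{n-2}$. For $a\in\F_q$ define $x_a\in A$ by $x_ae_{n-1}=e_n$ and $x_ae_n=e_{n-1}+ae_n$. For $y\in Y_{n-1}$,
\[
yx_a(e_n,e_n^\T)=(ye_{n-1}+ae_n,\ e_{n-1}^\T y^{-1}).
\]
As $y$ and $a$ vary, this gives every pair with $\phi e_n=0$.

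Choose $W\subseteq A$ with $q+1$ elements, including $1$, such that the vectors $we_n$ represent the $q+1$ lines of the plane $\langle e_{n-1},e_n\rangle$. Every row vector $\phi$ vanishes on one of these lines, so $(\phi w)e_n=0$ for some $w\in W$. Thus every coset contains an element
\[
w\,y\,x_a,\qquad w\in W,\quad y\in Y_{n-1},\quad a\in\F_q.
\]
Form $Y_n$ by selecting one triple $(w,y,a)$ for each coset. Index the input of $I_\tau$ by these triples, and put $v_{w,y,a}=0$ for all other triples.

\emph{Counting operations.} The output of $I_\tau$ at an arrow $\iota:\tau\to\rho$ is
\[
\sum_{w\in W}\rho(w)u_w,\qquad\text{where}\quad u_w=\sum_{a\in\F_q}\ \sum_{y\in Y_{n-1}}\rho(yx_a)\,\iota\,v_{w,y,a}.
\]
Let $c$ be the maximum of $c(\sigma,\tau)$ over $\sigma,\tau\in R_{n-1}$. Let $M$ be the largest multiplicity of a member of $R_{n-2}$ in the restriction of a member of $R_n$. We list the costs per output coordinate.
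\begin{enumerate}
\item Apply Lemma \ref{key} for each of the $q(q+1)$ pairs $(w,a)$. By \eqref{index} this costs at most $(1+1/q)\,m_{n-1}$.
\item Each coordinate of each $u_w$ is now a linear form in at most $qc$ known values. Forming the $u_w$ costs at most $q(q+1)c$.
\item Since $w$ commutes with $G_{n-2}$, Schur's lemma shows that each row of $\rho(w)$ has at most $M$ nonzero entries. Adding $\sum_{w\ne1}\rho(w)u_w$ to $u_1$ costs at most $qM$.
\end{enumerate}
Lemma \ref{glcount} gives $c\le\binom{n+1}3q^{n-2}$ and $M\le\big(\binom{n+2}3-n\big)q^{n-1}$. So level $n$ has rate $a_nq^n$, where $a_1=(q-1)/q$ and
\[
a_n=\frac{q+1}{q^2}\,a_{n-1}+\frac{q+1}{q}\binom{n+1}3+\binom{n+2}3-n.
\]

\emph{Solving the recurrence.} We have $a_1<1$ and $a_2<3+2/q\le4$. For $n\ge3$, the inequality $q\ge2$ gives
\[
a_n\le\tfrac34a_{n-1}+b_n,\qquad b_n=\tfrac32\binom{n+1}3+\binom{n+2}3-n=\frac{n(n-1)(5n+11)}{12}.
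\]
Here $b_3=13$ and $b_{n+1}\le4b_n$, so by induction $a_n\le3\cdot4^{n-3}+13\cdot4^{n-3}=4^{n-1}$. Also $b_n\le n^3/2$, because $6n-11\le n^2$, so by induction $a_n\le2n^3$. This proves the rate. Now apply Lemma \ref{sumrates}, using
\[
\sum_{j=1}^n2j^3q^j\le4n^3q^n,\qquad\sum_{j=1}^n4^{j-1}q^j=\frac{4^nq^{n+1}-q}{4q-1}.\qedhere
\]
\end{proof}

\subsection{Homogeneous Spaces}
No further algorithm is needed for these.

\begin{theorem}[cf.\ Theorem \ref{thmHom}]\label{hom}
Let $1\le k\le n$, and let $R$ be adapted to the standard chain. Then $T_{G_n/G_{n-k}}(R)/[G_n:G_{n-k}]$ is at most
\begin{align*}
k(2n-k)&\le k(4n-2k-1)&&\text{for }B_n,\\
\tfrac74k(2n-k-1)&\le\tfrac12k(26n-13k-11)&&\text{for }D_n,\\
\sum_{j=n-k+1}^n\min\{2j^3,4^{j-1}\}\,q^j&\le\frac{4^nq^{n+1}-4^{n-k}q^{n-k+1}}{4q-1}&&\text{for }GL_n(\F_q).
\end{align*}
\end{theorem}

\begin{proof}
By Lemma \ref{sumrates}, we may sum the rates of Theorems \ref{weyl} and \ref{gl} over $n-k<j\le n$. This gives the left sides. The right sides, which are the bounds of \cite{MRW}, are the sums over the same range of $4j-3$, $13j-12$ and $4^{j-1}q^j$. Each of these terms is at least the corresponding rate.
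\end{proof}

\section{Further Directions}

Lemmas \ref{sumrates} and \ref{key} hold for every subgroup chain. To use them for another family, such as the finite symplectic or orthogonal groups, one needs an economical covering of the cosets and bounds on the multiplicities. We have not attempted this. Nor have we optimized the constants, or estimated the work needed to precompute the coefficients $\gamma_{\alpha\beta}$. For $S_n/S_{n-k}$ with $k$ fixed, Clausen and H\"uhne \cite{CH} achieve a cost linear in the size of the space, which suggests that Theorem \ref{hom} can be improved when $k$ is small.

\appendix

\section{A Combinatorial Lemma for the Weyl Groups}\label{appW}

We use the following branching rules (see \cite{GP,Ram}).
\begin{itemize}
\item The irreducible representations of $B_m$ are labeled by ordered pairs $(\lambda,\mu)$ of Young diagrams with $m$ boxes in total.
\item Those of $D_m$, $m\ge1$, are labeled by unordered pairs $\{\lambda,\mu\}$ with $m$ boxes in total. A label with $\lambda\ne\mu$ belongs to one representation. A label $\{\lambda,\lambda\}$ belongs to two, of equal dimension.
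\item For $B_m$ with $m\ge1$ and $D_m$ with $m\ge2$, there is one arrow $\tau\to\rho$ if the label of $\tau$ comes from that of $\rho$ by removing a box. Otherwise there is none.
\end{itemize}
The count below is of the same kind as those in \cite{Maslen} and the appendices of \cite{MRW}.

\begin{lemma}\label{weylcount}
Let $\tau\in R_{n-1}$, and let $E(\tau)$ be as in the proof of Theorem \ref{weyl}. Then $E(\tau)\le(8n-6)d_\tau$ in type $B$ for $n\ge2$, and $E(\tau)\le14(n-1)d_\tau$ in type $D$ for $n\ge3$.
\end{lemma}

\begin{proof}
Let the label of $\tau$ consist of $\lambda$ and $\mu$, with $r_1$ and $r_2$ removable boxes, and put $r=r_1+r_2\ge1$. There are then $r+2$ addable boxes. A diagram with $p$ removable boxes has $p$ distinct row lengths, hence at least $p(p+1)/2$ boxes. Therefore
\begin{equation}\label{corners}
r(r+2)\le2r_1(r_1+1)+2r_2(r_2+1)\le4(n-1).
\end{equation}
The sum $E(\tau)$ runs over pairs of arrows $\iota:\tau\to\rho$, $\jmath:\sigma\to\rho$. By \eqref{frob}, the weights $d_\sigma$ of these pairs add up to $2nd_\tau$.

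\emph{Type $B$.} If $\sigma\ne\tau$, a label directly below both must be the componentwise intersection of their labels, so $c(\sigma,\tau)\le1$. There are $r+2$ pairs $(\iota,\jmath)$ with $\sigma=\tau$, and $c(\tau,\tau)=r$. By \eqref{corners},
\[
E(\tau)/d_\tau\le2\cdot2n+(r+2)(r-1)\le4n+(4n-6).
\]

\emph{Type $D$.} Suppose $\sigma$ has label $\{\lambda',\mu'\}\ne\{\lambda,\mu\}$. A label directly below both must be $\{\lambda\cap\lambda',\mu\cap\mu'\}$ or $\{\lambda\cap\mu',\mu\cap\lambda'\}$, and each of these has at most $n-2$ boxes. If a label $\{\eta,\eta\}$ lies directly below both, then $\eta$ is contained in all four diagrams, so both candidates equal $\{\eta,\eta\}$. In every case $c(\sigma,\tau)\le2$.

At most one label directly below $\{\lambda,\mu\}$ has equal components, and the same is true directly above. So at most $r+1$ arrows enter $\tau$ and at most $r+3$ leave it. Hence there are at most $2(r+3)$ pairs $(\iota,\jmath)$ in which $\sigma$ has the same label as $\tau$. For these, $d_\sigma=d_\tau$ and $c(\sigma,\tau)\le r+1$. By \eqref{corners},
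\[
E(\tau)/d_\tau\le3\cdot2n+2(r+3)(r-1)\le6n+2(4n-7).\qedhere
\]
\end{proof}

\section{Multiplicities for the General Linear Group}\label{appGL}

By a \emph{color} we mean an irreducible cuspidal representation of some $GL_d(\F_q)$, and we call $d$ its degree. A \emph{label} assigns a Young diagram to each color, with finitely many boxes in all. Equivalently, it is a finite multiset of colored rows. Its \emph{weight} is the sum over its boxes of the degrees of their colors. Write $\nu\dashv\lambda$ if $\nu$ is obtained from $\lambda$ by removing at most one box from each row. We use two facts.
\begin{enumerate}
\item[(i)] The irreducible representations of $GL_m(\F_q)$ correspond to the labels of weight $m$. For $m\ge1$, the multiplicity of $\sigma$ in the restriction of $\rho$ to $GL_{m-1}(\F_q)$ is the number of labels $\nu$, of any weight, with $\nu\dashv\rho$ and $\nu\dashv\sigma$. This is Thoma's branching rule \cite{Thoma} in Zelevinsky's form \cite[Corollary 13.8]{Zel}; see also \cite[Section 2.1]{GW}.
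\item[(ii)] The group $GL_m(\F_q)$ has at most $q^m$ conjugacy classes \cite[Lemma 5.9]{MR97}. So there are at most $q^m$ labels of weight $m$.
\end{enumerate}

\begin{lemma}\label{glcount}
For $n\ge2$, the numbers $c$ and $M$ in the proof of Theorem \ref{gl} satisfy
\[
c\le\binom{n+1}3q^{n-2},\qquad M\le\bigg(\binom{n+2}3-n\bigg)q^{n-1}.
\]
\end{lemma}

\begin{proof}
Consider the triples $(\lambda,\nu,\nu')$ in which $\lambda$ has weight $m$, $\nu\dashv\lambda$ and $\nu'\dashv\lambda$. Sort the rows of $\lambda$ into four classes: those shortened in neither $\nu$ nor $\nu'$, in $\nu$ only, in $\nu'$ only, and in both. Each class is itself a label, and the four classes determine the triple. Their weights form one of the $\binom{m+3}3$ lists of four nonnegative integers with sum $m$. By (ii), each list accounts for at most $q^m$ triples.

By (i), $c(\sigma,\tau)$ is the number of triples $(\kappa,\nu,\nu')$ of this kind with $m=n-2$, $\nu\dashv\sigma$ and $\nu'\dashv\tau$. This proves the first bound.

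Restricting in two steps, the multiplicity of $\kappa\in R_{n-2}$ in $\rho\in R_n$ is the number of triples $(\sigma,\nu,\nu')$ of this kind with $m=n-1$, $\nu\dashv\rho$ and $\nu'\dashv\kappa$. Here $\nu'$ has weight at most $n-2$, so the last two classes are not both empty. This excludes $n$ of the $\binom{n+2}3$ lists and proves the second bound.
\end{proof}

\end{document}
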